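# Chance for Free: Planning in MDPs With the Exponent of Deterministic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with a generative model, the task is to estimate the optimal value of one state of a Markov decision process (MDP) at a cost independent of the number of states. With $K$ actions and horizon $H$, deterministic MDPs already require order $K^H$ calls. Known bounds for stochastic MDPs are exponentially larger, even when every action has only two successors. We close this gap in the exponent. For every fixed $K\ge2$ and every inverse-polynomial accuracy, $K^{(1+o(1))H}$ calls suffice, whatever the branching factor. The planner implicitly transforms the MDP into a two-successor MDP and evaluates it at a cost whose exponent counts only the decisions. Consequently, the optimal exponent of $1/\varepsilon$ in discounted planning is $(1+o(1))\ln K/\ln(1/\gamma)$ as $\gamma\to1$.

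## 1 Introduction

A *Markov decision process* (MDP) describes an agent whose choices alternate with random events. When the state space is too large to enumerate, one can still plan from the current state with a *generative model*, which samples a reward and a successor for a given state and action.

The cost of such planning has two apparent sources. One is the choice among $K$ actions at each of $H$ steps. It forces order $K^H$ calls, since a reward can be hidden behind a single action sequence. The other is the *branching factor* $B$, the number of successors of an action. A good policy may react differently to each successor, and the full planning tree has $(BK)^H$ leaves.

Kearns et al. [2002] removed the dependence on $B$ at a cost of $(K\,\mathrm{poly}(H/\varepsilon))^H$ calls, and left a gap to the deterministic lower bound. For bounded branching, later planners have worst-case base $BK$ [Grill et al., 2016; Jonsson et al., 2020]. Multilevel sampling gives polynomial cost in the discounted setting without identifying the optimal exponent [Beck et al., 2025]. Even for $K=B=2$ with fair coins, the best bound we know is $4^{(1-\delta)H}$ for a small constant $\delta>0$ [Drucker, 2020], against a lower bound of order $2^H$. It has thus remained open whether random transitions increase the exponential rate of planning at all.

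**Contributions.** We show that they do not. For every fixed $K\ge2$, we estimate the optimal value to accuracy $1/\mathrm{poly}(H)$ with $K^{(1+o(1))H}$ calls (Theorem 2). We also determine the discounted exponent to first order as $\gamma\to1$ (Theorem 3).

Our encoding of random transitions resembles a construction of Wienhöft et al. [2023] in safe policy improvement. They move the branching of an MDP into auxiliary states that have two successors, carry no reward, and do not advance time. This transformation preserves values and need not be carried out explicitly. We write a sampled planning tree in a similar form (Section 4), and then show that auxiliary states contribute nothing to the exponent (Section 5). Figure 1 gives an overview.

$$
\text{MDP}\ \xrightarrow[\text{value nearly preserved}]{\text{sample}}\ \text{empirical tree}\ \xrightarrow[\text{value preserved}]{\text{auxiliary states}}\ \text{coin tree}\ \xrightarrow[K^{(1+o(1))H}\text{ leaves}]{\text{Theorem 1}}\ \text{estimate}
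$$

*Figure 1: Overview. Both trees are generated only where the planner looks.*

## 2 Preliminaries

We write $x_+=\max\{x,0\}$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Definition 1 (MDP with a generative model).** An MDP has a countable state space and $K\ge2$ actions. A *call* at a state-action pair returns an independent sample of the reward and the successor state. A planner may make calls at the initial state and at states returned earlier.

In the *finite-horizon* setting there are $H$ steps, and the total reward of every trajectory lies in $[0,1]$. In the *discounted* setting, rewards lie in $[0,1-\gamma]$ for a discount factor $\gamma\in(0,1)$. In both settings, $V^*\in[0,1]$ denotes the optimal value over all policies, including those that react to the states they observe.

Throughout, $K$, a slack $\alpha\in(0,1)$, and an accuracy exponent $c>0$ are fixed. Asymptotic notation may depend on them. The cost of a planner is its worst-case number of calls.

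## 3 Planning With a Generative Model

The planning problem is to estimate $V^*$ at the initial state to within $\varepsilon$, with probability at least $2/3$, in every MDP.

### 3.1 Sparse Sampling

Sparse sampling draws $W$ successors for each action, recursively to depth $H$, and solves the resulting tree. It is accurate for $W=\mathrm{poly}(H/\varepsilon)$ and costs about $(KW)^H$. Taking $W=1$ gives the cost we want but the wrong answer: the maximum over action sequences then selects favorable transitions in hindsight.

### 3.2 The Deterministic Lower Bound

We recall the argument of Kearns et al. [2002]. In a deterministic $K$-ary tree of depth $H$, let either no leaf or one unknown leaf have reward 1. Telling these cases apart is unstructured search, so any accuracy $\varepsilon<1/2$ requires $\Omega(K^H)$ calls.

With discounting, let the special leaf be absorbing with reward $1-\gamma$, and take the largest $H$ with $\gamma^H>2\varepsilon$. This gives $\Omega(\varepsilon^{-\ln K/\ln(1/\gamma)})$ calls, with a constant depending on $K$ and $\gamma$.

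## 4 From MDP to Coin Tree

We write each sampled transition as a balanced binary tree.

**Definition 2 (Coin tree).** Let $W$ be a power of two. A *$(K,W,H)$ coin tree* is a tree-shaped MDP whose root is a *main state* of height $H$. A main state of height $h\ge1$ has $K$ actions. Each action leads, by $\log_2W$ fair binary transitions through *auxiliary states* with a single action, to one of $W$ main states of height $h-1$. The main states of height 0 are *leaves* and carry a payoff in $[0,1]$. There are no other rewards.

Given an MDP, take its sparse sampling tree of width $W$. Replace every uniform choice among $W$ samples by a binary tree of auxiliary states, and give each leaf the total reward on its path. Each sample keeps probability $1/W$, so this replacement preserves values. Proofs of all results are in Appendix A.

**Lemma 1 (Preservation of the value).** *Let $W$ be the smallest power of two with $W\ge H^{2c+4}$. For large $H$, with probability at least $1-e^{-H}$, the values of the MDP and the coin tree differ by at most $H^{-c}/2$. Reading a leaf takes at most $H$ calls.*

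The shape and the transition probabilities of a coin tree are known. Only its payoffs are unknown. Hence, computations with payoffs that have already been read are exact and need no further calls. From now on, "state" means main state.

## 5 Planning in Coin Trees

### 5.1 Three Procedures for a Block

The *block* of length $b$ at a state $s$ consists of the next $b$ decisions and their coin flips. It ends in $(KW)^b$ states, called *exits*. For a function $f$ on the exits, $\mathbb E_\pi f$ is its mean under the policy $\pi$ started at $s$.

The first procedure is accurate but has too large an exponent.

**Lemma 2 (Evaluation).** *For $f$ with values in $[0,1]$ and $\eta,\delta\in(0,1)$, one can estimate $\max_\pi\mathbb E_\pi f$ to within $\eta$, with probability $1-\delta$, by reading $f$ at $O(K^{21b}\eta^{-5}\ln(2/\delta))$ exits.*

The second has nearly the right exponent but only detects that something can be gained.

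**Lemma 3 (Detection).** *For every $x\in(0,1)$ there is $\rho=\rho(K,\alpha,x)\in(0,x/4)$ such that the following holds for large $b$. Suppose some exits are marked. There is a test that inspects $O(K^{(1+\alpha/2)b}\ln(2/\delta))$ exits and, with probability $1-\delta$,*

- *accepts if some policy reaches a marked exit with probability at least $x$;*
- *rejects if every policy does so with probability less than $\rho/4$.*

The third follows a payoff that is revealed in small increments.

**Lemma 4 (Tracking).** *Let $\psi_i$ and $\xi_i\ge0$ be functions on the exits. There is a rule that computes a policy $\pi_i$ from $\psi_1,\dots,\psi_i$ and $\xi_1,\dots,\xi_{i-1}$ such that, for every policy $\sigma$ and every $k$,*

$$
\sum_{i\le k}(\mathbb E_\sigma-\mathbb E_{\pi_i})(\psi_i+\xi_i)\le b\ln K+\sum_{i\le k}\mathbb E_\sigma\min\{\xi_i,\xi_i^2\}.
$$

### 5.2 The Planner

Assume $W\le H^c$. The planner defines lower bounds $L_t(s)$ on $V^*(s)$, where the entry with index $t$ costs at most $K^t$ leaves. We call $t$ the *time*. Entries are computed on demand and stored. The output is $L_T(\text{root})$.

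**Parameters.** Set

$$
T=\lceil(1+4\alpha)H\rceil,\qquad n=\lceil\ln H\rceil,\qquad q=H^{(c+2)/(\alpha H)},\qquad \eta=H^{-10}q^{-T}.
$$

Both $q^T$ and $1/\eta$ are polynomial in $H$. Let $\beta=\alpha/23$, and take $\rho$ from Lemma 3 with $x=\beta/16$. The *scales* are the numbers $b=n^{10i}\le\sqrt H$ with integer $i\ge1$. For a scale $b$, put

$$
b_0=\lceil(1+\alpha)b\rceil,\qquad d=bn^2,\qquad r=bn^4 .
$$

For the block of length $b$ at $s$, let $f_t$ be the restriction of $L_t$ to the exits. We abbreviate

$$
L(t)=L_t(s),\qquad u(t)=\max_\pi\mathbb E_\pi f_t,\qquad \delta_t=f_t-f_{t-d}.
$$

**Entries.** For $t<0$, set $L_t=0$. If $s$ has height at most $t/n^2$, compute $L_t(s)=V^*(s)$ by reading all leaves below $s$. Otherwise, $L_t(s)$ is the maximum of $L_{t-1}(s)$ and all *proposals* for time $t$, clipped to $[0,1]$. The following rules make proposals, for every scale $b$ not exceeding the height of $s$ and every $t\ge0$.

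**Rule E.** Estimate $u(t)$ to within $\eta/2$ by Lemma 2. Subtract $\eta/2$ and propose the result for time $t+22b$.

**Rule D.** Consider every integer $t_0\in[t-2r,t-r)$ and every power of two $y\in[\eta,1]$. Read $f_{t_0}$ at all exits and solve the block exactly for this payoff. The *loss* of an exit is the sum, along its path, of the gaps between the optimal state value and the value of the action taken. Mark the exit $z$ if

$$
\operatorname{loss}(z)\le\rho y/8\qquad\text{and}\qquad f_t(z)-f_{t_0}(z)\ge y .
$$

If the test of Lemma 3 accepts, propose $u(t_0)+\rho y/8$ for time $t+b_0$.

**Rule T.** Divide time into windows $I_j=[jr,(j+1)r)$ for $j\ge0$. For every power of two $\theta\in[\eta,q^T]$, call $I_j$ *$\theta$-light* if

$$
q^{jr}\big(L((j+3)r)-L((j-2)r)\big)\le\theta .
$$

For $t\in I_j$, list in increasing order the times $t'\le t$ with $t'\equiv t\pmod d$ that lie in $I_j$ or in an earlier $\theta$-light window $I_{j'}$ with $j'\equiv j\pmod3$. Run Lemma 4 along this list with

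$$
\psi=\frac{q^{t'}f_{t'-d}}{b\theta},\qquad \xi=\frac{q^{t'}\delta_{t'}}{b\theta}.
$$

Let $\pi_t$ be the last policy. Estimate $\mathbb E_{\pi_t}f_t$ to within $\eta/2$ by sampling exits. Subtract $\eta/2$ and propose the result for time $t+n^2$.

Each randomized procedure uses fresh randomness and failure probability $e^{-H^2}$. A rule that meets entries that are not monotone in time proposes 0.

For the analysis only, set $L_t=V^*$ for $t>T$. Fix an optimal policy $\pi^*$ of the coin tree and put $g(t)=\mathbb E_{\pi^*}f_t\le u(t)$.

**Lemma 5 (Guarantees of the rules).** *For large $H$ and $0\le t\le T$, computing $L_t(s)$ reads at most $K^t$ leaves. With probability at least $1-e^{-H}$, we have $L_t\le L_{t+1}\le V^*$ for all $t$, and the following hold for every block at every scale.*

**(E)** *$L(t+22b)\ge u(t)-\eta$ for all $t$.*

**(D)** *For $0\le t\le T$ and $t_0,y$ as in Rule D, if $\pi^*$ reaches a marked exit with probability at least $\beta/16$, then $L(t+b_0)\ge u(t_0)+\rho y/8$.*

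**(T)** *For every $\theta$ in Rule T, summing over the times $t\le T$ in $\theta$-light windows,*

$$
\sum_tq^t\big(g(t)-L(t+n^2)-\eta\big)\le3db^2\theta\ln K+\sum_t\mathbb E_{\pi^*}\min\Big\{q^t\delta_t,\frac{(q^t\delta_t)^2}{b\theta}\Big\}.
$$

### 5.3 Performance Guarantees

To see why the rules complement each other, view the increments of $t\mapsto L_t(s)$ as value arriving at $s$. We want value to cross a block of length $b$ with average delay about $b$.

Value that arrives gradually is passed on by Rule T with delay $o(b)$. Value that arrives in an isolated burst cannot have been available at the exits much more than $b$ time units earlier, because Rule D would then have delivered a fixed fraction of it ahead of the burst. At a suitable scale, almost all value is of one of these two kinds. Rule E handles the remainder.

**Theorem 1 (Coin trees).** *Fix $K\ge2$ and $\alpha,c>0$. For large $H$ and $W\le H^c$, the value of a $(K,W,H)$ coin tree can be estimated to within $H^{-c}$, with probability at least $1-e^{-H}$, by reading at most $K^{(1+\alpha)H}$ leaves.*

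The transformation of Section 4 carries this over to any branching factor.

**Theorem 2 (Finite horizon).** *Fix $K\ge2$ and $\alpha,c>0$. For large $H$, there is a planner that, in every MDP with $K$ actions and horizon $H$, makes at most $K^{(1+\alpha)H}$ calls and has error at most $H^{-c}$ with probability at least $1-2^{-H}$.*

Applying Theorem 2 repeatedly to Bellman residuals gives the discounted result.

**Theorem 3 (Discounting).** *Fix $K\ge2$ and $\alpha>0$. There is $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$ and $\varepsilon\in(0,1)$, planning to accuracy $\varepsilon$ takes at most*

$$
C\,(1/\varepsilon)^{(1+\alpha)\ln K/\ln(1/\gamma)}
$$

*calls, where $C$ depends only on $K$, $\alpha$, and $\gamma$.*

## 6 Comparison of the Bounds

| Method | Branching | Finite-horizon cost | Exponent of $1/\varepsilon$ |
|---|---|---|---|
| Kearns et al. [2002] | any | $(K\,\mathrm{poly}(H))^H$ | unbounded |
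| Grill et al. [2016] | $B$ | – | $\max\{2,\ln(BK)/\ln(1/\gamma)\}$ |
| Jonsson et al. [2020] | $B$ | $(BK)^H\mathrm{poly}(H)$ | – |
| Drucker [2020], $K=2$ | fair coins | $4^{(1-\delta)H}$ | – |
| Beck et al. [2025] | any | – | finite |
| **Theorems 2 and 3** | any | $K^{(1+o(1))H}$ | $(1+o(1))\ln K/\ln(1/\gamma)$ |
| Lower bound (Section 3.2) | 1 | $\Omega(K^H)$ | $\ln K/\ln(1/\gamma)$ |

*Table 1: Worst-case bounds. Finite-horizon accuracy is $1/\mathrm{poly}(H)$. In the last column, $o(1)$ refers to $\gamma\to1$.*

As an example, take $K=W=2$. A coin tree is then a fully alternating *game against nature* with $N=4^H$ outcomes. Theorem 1 approximates its value from $N^{1/2+o(1)}$ outcomes. The exponent $1/2$ is optimal, as payoffs that ignore the coins show. Drucker's algorithm reads $N^{1-\delta}$ outcomes, although it achieves exponentially small error.

The comparison is asymptotic. Our proof needs a very large $H$ when $\alpha$ is small, and we make no claim of practical efficiency.

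## 7 Related Work

The transformation in Section 4 resembles that of Wienhöft et al. [2023], who credit binary-tree gadgets to Mayr and Munday [2023]. We use only the fact that it preserves values. The sampling step in Lemma 1 is that of Kearns et al. [2002].

The exponent $\max\{2,\ln K/\ln(1/\gamma)\}$ was known for *open-loop* planning, where actions cannot depend on the observed states [Bubeck and Munos, 2010]. Entropy regularization also allows polynomial cost, but changes the value being estimated [Grill et al., 2019]. A recent study of noise in planning notes that the theorem of Beck et al. leaves the exponent open [arXiv:2612.32437]. Games against nature were introduced by Papadimitriou [1985].

Our block procedures build on known ideas. Lemma 2 is a multilevel Monte Carlo recursion [Giles, 2008] of the kind used by Beck et al. [2025]. Lemma 3 iterates reward-weighted policy updates [Dayan and Hinton, 1997]. It is closely related to nested Monte Carlo search [Cazenave, 2009] and to the recursive biased-continuation attack on coin-flipping protocols [Berman et al., 2014]. Lemma 4 combines optimistic mirror descent [Rakhlin and Sridharan, 2013] with the Prod update [Cesa-Bianchi et al., 2007]. Our contribution is the sharp cost analysis in Lemma 3 and the argument across scales that turns this weak test into an accurate planner with the same exponent.

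## 8 Conclusion

Stochastic and deterministic planning have the same exponential rate, for every fixed number of actions. The branching factor can be moved into auxiliary states, and these cost only a subexponential factor. The size of that factor remains open, as does the exact discounted exponent at a fixed $\gamma$.

## A Proofs

### Proof of Lemma 1

Label each node of the sampled tree by the reward collected so far plus the true optimal remaining value. Labels lie in $[0,1]$. Given a node and an action, the labels of the $W$ children are independent. The node's label is the maximum over actions of their expectation.

By Hoeffding's inequality, the average of the $W$ labels deviates from its expectation by more than $H^{-c-1}/2$ with probability at most $2e^{-H^2/2}$. A union bound over the $e^{O(H\ln H)}$ node-action pairs, followed by backward induction, proves the first claim. For the second, generate samples when they are first needed and store them. A leaf depends on only $H$ samples. ∎

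### Proof of Lemma 2

Let $U$ be the optimal value function of the block. We define estimators $X_{j,k}(s)$ for states $j$ steps from the exits. Set $X_{j,-1}=0$, and $X_{0,k}=f$ for $k\ge0$. For $j\ge1$ and $k\ge0$, let

$$
X_{j,k}(s)=\max_a\sum_{i=0}^k\Big(\text{mean of }16^{k-i}\text{ independent copies of }X_{j-1,i}(s')-X_{j-1,i-1}(s')\Big),
$$

where each copy draws a fresh successor $s'$ of $(s,a)$.

We claim $\|X_{j,k}(s)-U(s)\|_2\le A^j2^{-k}$ with $A=7\sqrt K$. This is clear for $j=0$ or $k=-1$. For the induction step, fix an action. The expectations telescope, so the bias is at most $A^{j-1}2^{-k}$. The standard deviation is at most

$$
\sum_{i=0}^k3A^{j-1}2^{-i}4^{-(k-i)}\le6A^{j-1}2^{-k}.
$$

Taking the maximum over actions multiplies the $L_2$ error by at most $\sqrt K$, which proves the claim.

The number of reads satisfies $N_{j,k}\le K\sum_i16^{k-i}(N_{j-1,i}+N_{j-1,i-1})$. By induction, $N_{j,k}\le(4K)^j32^k$. Take the least $k$ with $2^k\ge2A^b/\eta$. By Chebyshev's inequality, the median of $O(\ln(2/\delta))$ runs has the required accuracy. The cost follows from $4KA^5\le K^{21}$. ∎

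### Two Policy Updates

For a policy $\pi$ and an exit $z$, let $\pi[z]$ be the product of the action probabilities on the path $s_0,a_0,\dots,s_b=z$. Let $\pi$ give positive probability to all actions.

*Reweighting by a positive function $w$ on the exits.* Let $Z(s)$ and $Z(s,a)$ be the conditional means of $w$ under $\pi$. Set $\pi'(a|s)=\pi(a|s)Z(s,a)/Z(s)$. Then

$$
\frac{\pi'[z]}{\pi[z]}=\frac{w(z)}{(\mathbb E_\pi w)\,N(z)},\qquad N(z)=\prod_{i<b}\frac{Z(s_{i+1})}{Z(s_i,a_i)}.
$$

Under any policy $\sigma$, each factor of $N$ has conditional mean one, so $\mathbb E_\sigma N=1$. For an event $F$ with $\mathbb P_\sigma(F)\ge x$, Jensen's inequality gives $\mathbb E_\sigma[\ln N\mid F]\le\ln(1/x)$. Hence

$$
\mathbb E_\sigma\Big[\ln\frac{\pi'[z]}{\pi[z]}\,\Big|\,F\Big]\ge\mathbb E_\sigma[\ln w\mid F]-\ln\mathbb E_\pi w-\ln\frac1x. \tag{1}
$$

*Soft improvement by a function $\psi$ on the exits.* Let $S=\psi$ at the exits. Let $S(s,a)$ be the mean of $S$ over the successors of $(s,a)$, and let $S(s)=\ln\sum_a\pi(a|s)e^{S(s,a)}$. Set $\pi'(a|s)=\pi(a|s)e^{S(s,a)-S(s)}$.

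Telescoping gives $\mathbb E_\sigma\ln(\pi'[z]/\pi[z])=\mathbb E_\sigma\psi-S(s_0)$ for every $\sigma$. For $\sigma=\pi'$, the left side is a relative entropy, so $S(s_0)\le\mathbb E_{\pi'}\psi$. Therefore

$$
\mathbb E_\sigma\ln\frac{\pi'[z]}{\pi[z]}\ge\mathbb E_\sigma\psi-\mathbb E_{\pi'}\psi. \tag{2}
$$

### Proof of Lemma 3

Let $w=1$ on marked exits and $w=\rho$ elsewhere. Let $\pi^0$ be uniform, and obtain $\pi^{j+1}$ by reweighting $\pi^j$ by $w$. Put

$$
J=\Big\lfloor\frac{b\ln K}{\ln(x/2\rho)}\Big\rfloor+1 .
$$

Suppose $\sigma$ reaches a marked exit with probability at least $x$. Apply (1) to this event and sum over $j<J$. Since $\pi^J[z]/\pi^0[z]\le K^b$,

$$
b\ln K\ge\sum_{j<J}\ln\frac{x}{\mathbb E_{\pi^j}w}.
$$

So $\mathbb E_{\pi^j}w\ge2\rho$ for some $j<J$. This policy reaches a marked exit with probability at least $\rho$.

To draw an action from $\pi^{j+1}$ at a state, run $\pi^j$ from there to an exit $z$. Accept the run with probability $w(z)$, and repeat until acceptance. The first action of the accepted run has the required law, and the expected number of runs is at most $1/\rho$.

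Let $N_j(k)$ be the largest expected number of inspections in a run of $\pi^j$ over the last $k$ steps, including the inspection of its own exit. Then $N_0(k)=N_j(0)=1$. Wald's identity gives $N_{j+1}(k)\le\rho^{-1}\sum_{i=0}^kN_j(i)$, and hence

$$
N_j(b)\le\rho^{-j}\binom{b+j}{j}\le\rho^{-J}\Big(\frac{e(b+J)}J\Big)^J=:\bar N\qquad(j\le J).
$$

As $\rho\to0$, we have $\ln(1/\rho)/\ln(x/2\rho)\to1$ and $\lim_{b\to\infty}J/b\to0$. So we can fix $\rho$ such that $\bar N\le K^{(1+\alpha/4)b}$ for large $b$.

Abort a run after $4\bar N/\rho$ inspections and count it as unmarked. By Markov's inequality, this lowers its success probability by at most $\rho/4$. For each $j<J$, perform $O(\rho^{-2}\ln(2J/\delta))$ runs. Accept if some empirical success frequency is at least $\rho/2$. Hoeffding's inequality gives both guarantees. ∎

### Proof of Lemma 4

Let $\hat\pi_0$ be uniform. Obtain $\pi_i$ from $\hat\pi_{i-1}$ by soft improvement by $\psi_i$. Obtain $\hat\pi_i$ from $\pi_i$ by reweighting by $1+\xi_i$. Add (2) and (1), the latter without conditioning, and use $v-\min\{v,v^2\}\le\ln(1+v)\le v$ for $v\ge0$. This gives

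$$
\mathbb E_\sigma\ln\frac{\hat\pi_i[z]}{\hat\pi_{i-1}[z]}\ge(\mathbb E_\sigma-\mathbb E_{\pi_i})(\psi_i+\xi_i)-\mathbb E_\sigma\min\{\xi_i,\xi_i^2\}.
$$

The left sides sum to at most $b\ln K$. ∎

### Proof of Lemma 5

*Cost.* We use induction on time. Since $KW\le K^{n^2}$, exact evaluation is within budget. For the same reason, reading $f_{t'}$ at all exits costs at most $K^t$ whenever $t'\le t-d$. Rules D and T read all exits only at such times. Rule T also reads $L(t')$, only for $t'\le t$.

There are polynomially many choices of $(b,t_0,y,\theta)$. So the cost of an entry at time $\tau$ is at most

$$
K^{\tau-1}+\mathrm{poly}(H)\max_b\Big(K^{21b}K^{\tau-22b}+K^{(1+\alpha/2)b}K^{\tau-b_0}+K^{\tau-n^2}\Big).
$$

Because $b\ge n^{10}$, this is at most $(1/2+o(1))K^\tau$.

*Correctness.* Fix the randomness of all entries in advance, so that the table is defined whether or not an entry is requested. Conditionally on the entries at earlier times, each procedure fails with probability at most $e^{-H^2}$. There are $e^{O(H\ln H)}$ procedures. So none fails with probability at least $1-e^{-H}$, and we assume this event.

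Every proposal built from $f_t$ is at most $u(t)$. This is clear for Rules E and T. For Rule D, acceptance implies that some policy reaches a marked exit with probability at least $\rho/4$. Follow this policy until its next action would raise the accumulated loss above $\rho y/8$, and from then on act optimally for $f_{t_0}$. The new policy $\sigma$ retains all marked paths. Since $f_t\ge f_{t_0}$,

$$
u(t)\ge\mathbb E_\sigma f_t=u(t_0)-\mathbb E_\sigma\operatorname{loss}+\mathbb E_\sigma(f_t-f_{t_0})\ge u(t_0)+\rho y/8. \tag{3}
$$

Induction on time now gives $L_t\le L_{t+1}\le V^*$.

Properties (E) and (D) follow from the rules when the proposal time is at most $T$. For later proposal times they follow from $V^*(s)\ge u(t)$ and (3). For $t<0$, (E) is trivial.

For (T), split the times $t\le T-n^2$ in light windows into $3d$ classes, according to $t\bmod d$ and the window index modulo 3. The list that Rule T uses for $t$ is exactly the initial segment of its class ending at $t$. Apply Lemma 4 to each class with $\sigma=\pi^*$, multiply by $b\theta$, and use $L(t+n^2)\ge\mathbb E_{\pi_t}f_t-\eta$. Times $t>T-n^2$ add nonpositive terms to the left side. ∎

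### Proof of Theorem 1

The planner reads at most $K^T$ leaves, and $\alpha$ is arbitrary. So it suffices to show that $L_T(\text{root})\ge V^*(\text{root})-H^{-c}$ on the event of Lemma 5. Suppose this fails.

Put $\kappa=q-1=\Theta(n/H)$ and $\omega=q^{-(1+3\alpha)}$. Define

$$
Y(s)=\sum_tq^t\big(L_t(s)-L_{t-1}(s)\big)=V^*(s)+\kappa\sum_{t\ge0}q^t\big(V^*(s)-L_t(s)\big). \tag{4}
$$

Let $s_h$ be the state of height $h$ on a trajectory of $\pi^*$ from the root. Set

$$
Y_h=\mathbb E\,Y(s_h),\qquad \mathcal M=\sum_{h=0}^H\omega^hY_h .
$$

By assumption, the root's increment at time $T+1$ exceeds $H^{-c}$. Hence $\mathcal M\ge\omega^Hq^TH^{-c}\ge H^2$.

For a scale $b$ and a function $F$ of the block and the time, write

$$
\langle F\rangle=\sum_{h=b}^H\omega^h\,\mathbb E\sum_tq^tF(s_h,t).
$$

Below, $z$ is the exit reached by $\pi^*$, and all estimates are uniform over scales. Error terms proportional to $\eta$ occur only at times in $[-2r,T+2r]$. By the choice of $\eta$, their total is $o(1)$.

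Since $b\le\sqrt H$, we have $q^k\le2$ for $0\le k\le bn^5$. For such $k$,

$$
\sum_tq^t\big(L_{t+k}(s)-L_t(s)\big)\le kY(s),\qquad \sum_tq^t\big(L_t(s)-L_{t-k}(s)\big)\le2kY(s). \tag{5}
$$

**Step 1: The average delay is large at every scale.** Every sequence $(a_h)$ satisfies

$$
\sum_{h=b}^H\omega^h(a_h-a_{h-b})=(1-\omega^b)\sum_{h=0}^H\omega^ha_h-\sum_{h<b}\omega^ha_h+\omega^b\sum_{h>H-b}\omega^ha_h. \tag{6}
$$

Take $a_h=Y_h$. By (4) and $\mathbb EV^*(z)=V^*(s)$, the left side is $\kappa\langle g-L\rangle$. States of height below $b$ are exact from time $bn^2$ on, so $\sum_{h<b}\omega^hY_h\le2b=o(\kappa b\mathcal M)$. Also, $1-\omega^b=(1+3\alpha+o(1))\kappa b$. Therefore

$$
\langle g-L\rangle\ge(1+3\alpha-o(1))\,b\mathcal M+\frac{\omega^b}{\kappa}\sum_{h>H-b}\omega^hY_h. \tag{7}
$$

On the other hand, (E) and (5) give $\langle(g-L)_+\rangle\le22b\mathcal M+o(1)$. Together with (7), this yields

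$$
\langle|g-L|\rangle=O(b\mathcal M),\qquad \sum_{h>H-b}\omega^hY_h=O(\kappa b\mathcal M). \tag{8}
$$

The remaining steps contradict (7) at one scale.

**Step 2: Little value comes from exits that improve much faster than $s$.** Define

$$
D_t(s)=L_{t+2r}(s)-L_{t-2r}(s),\qquad e(t)=\mathbb E\big(D_t(z)-2D_t(s)\big)_+ .
$$

We claim that

$$
\langle e\rangle=O(nb\mathcal M). \tag{9}
$$

Let $\phi(v)=v^{1-1/n}$. This function is concave and subadditive. Moreover, $\phi(v)=O(v+\eta)$, because $\eta^{-1/n}=O(1)$. For $0<a\le1$ and $v\ge0$,

$$
\phi(a)+\phi'(a)(v-a)-\phi(v)\ge\frac{(v-2a)_+}{2n}.
$$

Indeed, the left side is nonnegative, and for $v\ge2a$ its derivative in $v$ is at least $(1-1/n)(1-2^{-1/n})\ge1/(2n)$.

Take $v=D_t(z)$ and $a=\mathbb ED_t(z)$, and average over $z$. This gives $\mathbb E(D_t(z)-2a)_+\le2n(\phi(a)-\mathbb E\phi(D_t(z)))$, which also holds if $a=0$. Further,

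$$
|a-D_t(s)|\le\Gamma_t:=|g-L|(t+2r)+|g-L|(t-2r).
$$

Consequently,

$$
e(t)\le2n\big(\phi(D_t(s))-\mathbb E\phi(D_t(z))\big)+O(n)(\Gamma_t+\eta).
$$

By (8), the last term contributes $O(nb\mathcal M)$ to $\langle e\rangle$. For the first term, apply (6) to $a_h=\mathbb E\sum_tq^t\phi(D_t(s_h))$. By (5), $0\le a_h\le O(rY_h+H^{-9})$. By (8), the first term thus contributes at most $O(nr\kappa b\mathcal M)+o(1)=o(b\mathcal M)$. This proves (9).

**Step 3: Choice of the scale.** For a state $s$ and a time $\tau$, let $m_\tau(k)=L_{\tau+k}(s)-L_{\tau-k}(s)$. Put $\zeta=\rho\beta^2/4000$. At scale $b$, call $(s,\tau)$

- *heavy* if $q^\tau m_\tau(bn^5)>Y(s)/b^3$;
- *isolated* if $m_\tau(bn^5)\le(1+\zeta)\,m_\tau(b/n^5)$;
- *bad* if it is heavy and not isolated.

Fix $(s,\tau)$ and consider the nondecreasing sequence $\mu_i=q^\tau m_\tau(n^{10i+5})\le2Y(s)$. Suppose the first bad scale is $n^{10i_0}$. Then $\mu_{i_0}>Y(s)n^{-30i_0}$, and each later bad index $i$ has $\mu_i>(1+\zeta)\mu_{i-1}$. So there are $O(i_0\ln n)$ bad indices, all at least $i_0$. It follows that

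$$
\sum_{i\text{ bad}}\frac1i=O(\ln\ln n).
$$

There are $\Theta(n/\ln n)$ scales, so the sum of $1/i$ over all of them is $(1+o(1))\ln n$. If $i$ is drawn with probability proportional to $1/i$, each pair $(s,\tau)$ is therefore bad with probability $o(1)$, uniformly. Hence some scale $b$ satisfies

$$
\sum_h\omega^h\,\mathbb E\sum_{\tau:\,(s_h,\tau)\text{ bad}}q^\tau\big(L_\tau(s_h)-L_{\tau-1}(s_h)\big)=o(\mathcal M). \tag{10}
$$

Fix this scale. For each $s$, let $\theta$ be the smallest power of two with $\theta\ge Y(s)/b^3+\eta$. "Light" now means $\theta$-light. Note that $g(t)=L(t)$ outside $[0,T]$.

**Step 4: Light windows contribute at most $o(b\mathcal M)$ to $\langle g-L\rangle$.** We use (T). Replacing $L(t+n^2)$ by $L(t)$ costs at most $n^2Y(s)$, by (5). The term $3db^2\theta\ln K$ is $O(n^2Y(s)+b^3n^2\eta)$. By (5), the terms with $q^t\delta_t(z)\le8\theta$ contribute at most

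$$
\frac8b\,\mathbb E\sum_tq^t\delta_t(z)\le16n^2\,\mathbb EY(z).
$$

Summed over heights, these three contributions are $O(n^2\mathcal M)=o(b\mathcal M)$.

Now suppose $q^t\delta_t(z)>8\theta$ for some $t$ in a light window $I_j$. For every $t'\in I_j$,

$$
D_{t'}(z)\ge\delta_t(z)>4\theta q^{-jr}\ge4D_{t'}(s).
$$

So $D_{t'}(z)\le2(D_{t'}(z)-2D_{t'}(s))_+$. We also have $\sum_{t\in I_j}\delta_t(z)\le d\,D_{t'}(z)$. Taking expectations and averaging over $t'\in I_j$ gives

$$
\mathbb E\sum_{t\in I_j}q^t\delta_t(z)\,\mathbf 1\{q^t\delta_t(z)>8\theta\}\le\frac{4d}r\sum_{t'\in I_j}q^{t'}e(t').
$$

By (9) and $d/r=n^{-2}$, these terms contribute $O(b\mathcal M/n)$ in total.

**Step 5: The other windows contribute at most $(1+2\alpha+o(1))b\mathcal M$.** Let $t\le T$ lie in a window that is not light. Then $(s,\tau)$ is heavy for every $\tau\in(t,t+22b]$. Put $b_1=b_0+b/n^5$.

*Case (a): no $\tau\in(t+b_1,t+22b]$ is isolated.* All these times are then bad. By (E),

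$$
g(t)-L(t)\le L(t+b_1)-L(t)+\sum_{\text{bad }\tau\in(t,t+22b]}\big(L(\tau)-L(\tau-1)\big)+\eta .
$$

By (5) and (10), these times $t$ contribute at most $(1+\alpha+o(1))b\mathcal M$.

*Case (b): some $\tau\in(t+b_1,t+22b]$ is isolated.* Let $m=m_\tau(b/n^5)$. It is positive because $\tau$ is heavy and isolated. For every $t_0\in[t-2r,t-r)$, isolation gives

$$
L(t+b_0)-L(t_0)\le\zeta m,\qquad D_{t_0}(s)\le2m,\qquad L(t+22b)-L(t)\le2m. \tag{11}
$$

Define $Z(t_0)=e(t_0)+(L(t_0)-g(t_0))_++\eta$. We claim that

$$
g(t)-L(t)\le\beta m+3Z(t_0)/\zeta. \tag{12}
$$

If $Z(t_0)>\zeta m$, the claim holds because (E) and (11) give $g(t)-L(t)\le2m+\eta$. So assume $Z(t_0)\le\zeta m$ and, for a contradiction, $g(t)-L(t)>\beta m$.

Let $\Delta=f_t-f_{t_0}$. By (E), $g(t_0)\le L(t)+\eta$, so $\mathbb E\Delta(z)>\beta m-\eta$. Since $\Delta(z)\le D_{t_0}(z)$, (11) gives $\mathbb E(\Delta(z)-4m)_+\le e(t_0)$. Hence

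$$
\mathbb E\min\{\Delta(z),4m\}\ge(\beta-\zeta)m\ge3\beta m/4 .
$$

Choose a power of two $y\in(\beta m/8,\beta m/4]$. It lies in $[\eta,1]$, because $\eta\le\zeta m$. The last display gives $\mathbb P(\Delta(z)\ge y)\ge\beta/8$.

By (E) and (11), the expected loss of $\pi^*$ in Rule D is

$$
u(t_0)-g(t_0)\le L(t_0+22b)+\eta-g(t_0)\le2\zeta m .
$$

By Markov's inequality, the loss exceeds $\rho y/8$ with probability at most $128\zeta/(\rho\beta)\le\beta/16$. So $\pi^*$ reaches a marked exit with probability at least $\beta/16$. Now (D) gives

$$
L(t+b_0)\ge g(t_0)+\rho y/8\ge L(t_0)-\zeta m+\rho\beta m/64>L(t_0)+\zeta m .
$$

This contradicts (11) and proves (12).

We now sum (12). Since $m\le L(t+23b)-L(t)$, the terms $\beta m$ contribute at most $23\beta b\mathcal M=\alpha b\mathcal M$.

For the second term, average (12) over the $r$ choices of $t_0$. We must count the times $t$ of case (b) that use a given $t_0$. Their isolated times $\tau$ are within $2r$ of each other. If two of them were at least $2b/n^5$ apart, their positive masses would satisfy both $m'\le\zeta m$ and $m\le\zeta m'$, which is impossible. So only $O(b)$ times $t$ use a given $t_0$. Since $q^t\le2q^{t_0}$, (8) and (9) bound the total contribution by

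$$
O(b/r)\big(\langle e\rangle+\langle|g-L|\rangle+1\big)=O(b\mathcal M/n^3).
$$

**Step 6: Contradiction.** Steps 4 and 5 give $\langle g-L\rangle\le(1+2\alpha+o(1))b\mathcal M$. For large $H$, this contradicts (7). ∎

### Proof of Theorem 2

Apply Theorem 1, with $2c+5$ in place of $c$ and $\alpha/2$ in place of $\alpha$, to the coin tree of Lemma 1. The two errors sum to at most $H^{-c}$, and the failure probabilities sum to at most $2e^{-H}\le2^{-H}$. The number of calls is at most $HK^{(1+\alpha/2)H}\le K^{(1+\alpha)H}$. ∎

### Proof of Theorem 3

Assume $\alpha<1/2$. Let $b=\lceil1/\ln(1/\gamma)\rceil$, so that $\gamma^b\le1/e$ and $b\to\infty$ as $\gamma\to1$. Put $\vartheta=e^{-(1-\alpha)}$. We construct estimators $X_k$ with $\|X_k(s)-V^*(s)\|_2\le\vartheta^k$ for all $s$, starting from $X_0=0$.

Given $X_0,\dots,X_k$, let $U(s)=\mathbb EX_k(s)$. Then $|U-V^*|\le\vartheta^k$. For a pair $(s,a)$, define the random reward

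$$
\xi=\bar R+\gamma\sum_{i=1}^k\Big(\text{mean of }16^{k-i}\text{ independent copies of }X_i(s')-X_{i-1}(s')\Big)-X_k(s).
$$

Here $\bar R$ averages $16^k$ sampled rewards, and each copy draws a fresh successor $s'$. The mean of $\xi$ is $\mu(s,a)=\mathbb E[R+\gamma U(s')]-U(s)\le2\vartheta^k$. Since $4\vartheta\ge4/e>1$, its standard deviation is at most

$$
4^{-k}+\sum_{i=1}^k4\vartheta^i4^{-(k-i)}+\vartheta^k=O(\vartheta^k).
$$

Consider the horizon-$b$ problem with the original transitions and an independent reward $\gamma^i\xi$ at step $i=0,\dots,b-1$. Let $\mathcal T$ be the Bellman operator of the original MDP. With $j$ steps to go, and discounting from the current step, the optimal value is $\mathcal T^jU-U$. It has absolute value at most $2\vartheta^k$. For $j=b$, it is within $\vartheta^k/e$ of $V^*-U$.

Clip $\xi$ to $[-b^2\vartheta^k,b^2\vartheta^k]$. If $\mu\ge-b^2\vartheta^k/2$, the variance bound shows that clipping changes the mean by $O(\vartheta^k/b^2)$. Otherwise, the clipped mean is at most $-b^2\vartheta^k/2+O(\vartheta^k)$. By backward induction, for large $b$, actions of the second kind are optimal in neither problem, and the two optimal values differ by $O(\vartheta^k/b)$.

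The clipped total reward lies in an interval of length $2b^3\vartheta^k$. Shift and rescale it to $[0,1]$, apply Theorem 2 with $c=4$, and clip the output to $[0,1]$. After scaling back, the $L_2$ error is $O(\vartheta^k/b)$, including the failure event. Define $X_{k+1}(s)$ as this estimate plus the mean of $b^2$ runs of $X_k(s)$. For large $b$,

$$
\|X_{k+1}(s)-V^*(s)\|_2\le\big(1/e+O(1/b)\big)\vartheta^k\le\vartheta^{k+1}.
$$

The costs $N_k$ of these estimators satisfy

$$
N_{k+1}\le O\big(K^{(1+\alpha)b}\big)\sum_{i=0}^k16^{k-i}(1+N_i).
$$

By induction, $N_k\le K^{(1+2\alpha)bk}$ for large $b$. Take the least $k$ with $\vartheta^k\le\varepsilon/2$. By Chebyshev's inequality, the error is at most $\varepsilon$ with probability at least $3/4$. The cost is at most $C(1/\varepsilon)^p$, where

$$
p=\frac{1+2\alpha}{1-\alpha}\,b\ln K .
$$

Since $b\ln(1/\gamma)\to1$ as $\gamma\to1$ and $\alpha$ is arbitrary, the theorem follows. ∎
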